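# Encircling Many Non-cooperative Targets by Direct Center Estimation: The Exact Radius–Speed Trade-off for Regular Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents on opposite sides of a target group can estimate its center directly. At each instant they compress their range differences into one number, and they fit these numbers by least squares without locating any target. The existing rule yields a weighted centroid, around which the encirclement radius can be almost twice the smallest enclosing radius. This work asks how much another rule or another orbit can gain. Suppose that, in three dimensions, the center may move $L$ times as fast as the targets, with $1\le L\le 3/2$. As the number of targets grows, the best worst-case radius factor of a direct center tends to
$$2-2(2-\lambda_3)(L-1),\qquad \lambda_3=\frac{405+51\sqrt{17}}{512}\approx1.2017 .$$
A mixture of the mean and the midrange attains this value. More speed gives no further gain, provided that the center stays in the convex hull of the targets or the rule is monotone. The corresponding formula is proved in every dimension $d\ge2$, together with the sharp radius factor of the Steiner point. Finally, with exact ranges and unsaturated inputs, an anti-synchronization controller realizes the trade-off up to explicit sampling, lag and safety terms.

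## I. Introduction

Escort and surveillance tasks often require a few agents to circle a whole group of moving targets. The orbit must contain every target, but a wide orbit costs energy and sensing quality. Its size depends on the choice of center. Existing methods locate the targets individually [2], [3], regulate the root-mean-square distance to them [4], or assign a pair of agents to each target [5], [6].

Liu, Yuan, Meng, Su and Xie [1] proposed a more economical method. Two agents fly in anti-synchronization (AS), that is, opposite each other. Their ranges give the projection of each target on the line joining them. A weighted mean of these projections is passed to a least squares estimator, which returns a weighted centroid directly. However, one straggler can then force a radius almost twice the necessary one. It is natural to ask *which other centers can be estimated directly, and how tight an encirclement they allow*.

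Speed is part of this question, because the center of the smallest enclosing ball can move arbitrarily faster than the targets. Bereg et al. [7] proved this for mobile facility location. They also showed that the factor 2 is asymptotically optimal at equal speed, and studied mixtures of the centroid and the bounding-box center.

Durocher and Kirkpatrick [8] proposed the Steiner point, expressed it through midpoints of projections, and found its planar radius factor $1.1153\ldots$ and speed factor $4/\pi$. As we recall it, Durocher's thesis [9] also considers convex combinations of such centers. In three dimensions it gives the speed factor $3/2$ and an example with radius factor about $1.2017$, but no matching upper bound. Thus the centers used below are known. What is new is their exact performance beyond the plane and their optimality.

The contributions are as follows.

1. The radius factor of the Steiner point is determined in every dimension (Lemma 1). Changing only the scalar output and the orbit of [1] therefore lowers the three-dimensional factor from nearly 2 to $\lambda_3$ (Theorem 1).
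2. A matching lower bound for large groups is proved for all orbits and all rules up to the speed of the Steiner point. At higher speeds it holds for monotone rules and for centers in the convex hull (Theorem 2). Among all centers that depend only on the current target positions, direct estimation asymptotically loses at most a factor $\lambda_3$ in three dimensions (Theorem 3).
3. An AS controller with explicit bounds is given for arbitrarily moving targets of bounded speed (Theorem 4). It does not need target identities to persist between samples.

*Notations:* The dimension is $d\ge2$, $B$ is the unit ball, and $\sigma$ is the uniform probability on unit vectors $n=(n_1,\dots,n_d)$. Thus $d\int nn^T d\sigma=I$. Put
$$L_d=d\int|n_1|\,d\sigma>1,\qquad L_2=4/\pi,\quad L_3=3/2 .$$
For $S=(s_1,\dots,s_M)$, write $Sn=(n\cdot s_1,\dots,n\cdot s_M)$ and $\|S\|=\max_j|s_j|$. The radius of its smallest enclosing ball is $R(S)$. For $\psi\in\mathbb R^M$ and $e\in\mathbb R^d$, put $\psi e=(\psi_1e,\dots,\psi_Me)$. The all-ones vector is $\mathbf 1$, and $P_n=nn^T$.

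A compact convex set $K$ has support function $h_K(n)=\max_{p\in K}n\cdot p$. Its Steiner point is
$$\operatorname{st}(K)=d\int h_K(n)\,n\,d\sigma=\int\nabla h_K(n)\,d\sigma\in K,\tag{1}$$
where $\nabla h_K(n)$ is the almost surely unique maximizer $p$. The Hausdorff distance is $d_H(K,K')=\max_n|h_K-h_{K'}|$. Every function on the sphere that is sufficiently $C^2$-close to $1$ is a support function. These facts are in [10].

## II. Problem formulation

### A. System models

Two agents and $M$ point targets, which may coincide, obey
$$x_i(k+1)=x_i(k)+u_i(k),\qquad |s_j(k+1)-s_j(k)|\le v .$$
Write $x_1=m+rn$ and $x_2=m-rn$, with $r>0$ and $|n|=1$. The ranges $l_{ij}=|x_i-s_j|$ satisfy
$$\psi_j:=n\cdot s_j=n\cdot m+\frac{l_{2j}^2-l_{1j}^2}{4r},\qquad |s_j-m|^2=\frac{l_{1j}^2+l_{2j}^2}{2}-r^2 .\tag{2}$$
Up to the factor $2r$, the $\psi_j$ are the output variables of [1].

### B. Objective

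**Definition 1.** A *center* is a map $c:(\mathbb R^d)^M\to\mathbb R^d$. Its *radius factor* $\rho(c)$ and *speed factor* $L(c)$ are the least constants, possibly infinite, such that for all $S,S'$,
$$\max_j|s_j-c(S)|\le\rho(c)R(S),\qquad |c(S)-c(S')|\le L(c)\|S-S'\| .$$

**Definition 2.** A center is *direct* if
$$c(S)=A^{-1}\int F(n,Sn)\,n\,d\nu(n),\qquad A=\int nn^Td\nu>0,\tag{3}$$
for a probability measure $\nu$ on unit vectors and a real Borel function $F$ that is bounded on bounded sets. We call $F$ the *rule*.

The point (3) minimizes $\int(F(n,Sn)-n\cdot z)^2d\nu$ over $z$. It is therefore the least squares estimate for targets at rest. The measure $\nu$ records the orbit and the sample weights, and $A>0$ is persistent excitation.

A function on $\mathbb R^M$ *commutes with shifts* if $F(\psi+\beta\mathbf 1)=F(\psi)+\beta$. We call it *monotone* if it is also nondecreasing in each argument. A monotone function is 1-Lipschitz in the maximum norm, so it does not amplify output errors.

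**Definition 3.** A direct center is *regular* if at least one of the following holds:

- (a) $c(S)$ always lies in the convex hull of $S$;
- (b) every $F(n,\cdot)$ is monotone;
- (c) $L(c)\le L_d$.

The objective is to minimize the radius factor over regular direct centers with a given speed bound, and to realize the optimum in closed loop.

**Remark 1.** The rule $\sum_j\gamma_j\psi_j$ of [1] satisfies (a), (b) and (c). For $M\ge2$ it has $L=1$ and $\rho=2(1-\min_j\gamma_j)\ge2-2/M$.

Two assumptions are used for the closed loop.

**Assumption 1.** The agents communicate, know their positions in a common frame, know $v$, and can execute the commanded inputs.

**Assumption 2.** The ranges are exact, and the two ranges of each target at a given instant can be paired.

## III. Estimate-control law

### A. Estimator design

For $F:\mathbb R^M\to\mathbb R$, put $c_F(S)=d\int F(Sn)\,n\,d\sigma$. Taking the component along any unit vector shows that
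$$F\text{ monotone}\ \Longrightarrow\ L(c_F)\le L_d .\tag{4}$$
For $\theta\in[0,1]$, we use the monotone rule
$$F_\theta(\psi)=\frac{1-\theta}{M}\sum_j\psi_j+\frac\theta2\Big(\max_j\psi_j+\min_j\psi_j\Big).$$
For $K=\operatorname{conv}S$, the midrange of $Sn$ is $(h_K(n)-h_K(-n))/2$. Hence
$$C_\theta(S):=c_{F_\theta}(S)=\frac{1-\theta}{M}\sum_js_j+\theta\operatorname{st}(K).\tag{5}$$

Given $\varepsilon>0$, choose an $N$-periodic sequence of directions such that, summing over one period,
$$\frac dN\sum n(k)n(k)^T=I,\qquad \Big|\frac1N\sum f(n(k))-\int f\,d\sigma\Big|\le\varepsilon\operatorname{Lip}(f)\tag{6}$$
for every Lipschitz $f$. To obtain one, take a finite list that is equidistributed enough for the second condition, and add its images under all coordinate permutations and sign changes. The list may be flown in any order. The estimator is the least squares fit over the last period:
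$$\hat C(k)=\frac dN\sum_{i=k-N+1}^{k}F_\theta(\psi(i))\,n(i).\tag{7}$$

### B. Controller design

Fix a safety margin $b>0$ and an integer $W\ge N/\varepsilon$. The agents start at $m(0)\pm r(0)n(0)$, and $m(k)=m(0)$ for $k\le N+W-2$. Afterwards,
$$m(k+1)=\frac1W\sum_{i=k-W+1}^k\hat C(i).\tag{8}$$
The distance $D(k)=\max_j|s_j(k)-m(k)|$ is known from (2). For all $k\ge0$, set
$$\begin{aligned}r(k+1)&=D(k)+|m(k+1)-m(k)|+v+b,\\ u_{1,2}(k)&=m(k+1)\pm r(k+1)n(k+1)-x_{1,2}(k).\end{aligned}\tag{9}$$

### C. Auxiliary lemmas

Three lemmas prepare the analysis. For a unit vector $e$ and $\alpha\in[0,\pi/2]$, define a cone with a spherical cap and the associated constant:
$$K_\alpha=\operatorname{conv}\big(\{-e\}\cup\{n:\ n\cdot e\ge\cos\alpha\}\big),\qquad \lambda_d=1+\max_\alpha e\cdot\operatorname{st}(K_\alpha).$$

**Lemma 1.** For every compact convex $K$ and $p\in K$,
$$|\operatorname{st}(K)-p|\le\lambda_dR(K),$$
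and the constant is sharp. Moreover, $\lambda_3=(405+51\sqrt{17})/512$.

*Proof:* By translating and scaling, assume $K\subset B$ and $R(K)=1$. Choose $e$ with $|\operatorname{st}(K)-p|=e\cdot\operatorname{st}(K)+a$, where $a=-p\cdot e\le1$.

Average $h_K$ over the orthogonal maps that fix $e$. The result $h$ is the support function of a body of revolution in $B$. This body contains $-ae$, and its Steiner point has the same $e$-component as that of $K$.

For a unit vector $\xi\perp e$, put $g(t)=h(te+\xi)$. This function is convex and 1-Lipschitz, and
$$-at\le g(t)\le\sqrt{1+t^2}.$$
Define $\alpha\in[0,\pi/2]$ by $g(0)=\sin\alpha$, and let $\ell(t)=\sin\alpha+t\cos\alpha$. Then
$$g\le\ell\ \text{ on }[0,\cot\alpha],\qquad g\ge\ell\ \text{ on }(-\infty,0].$$
For $0<\alpha<\pi/2$, this follows from convexity, since $g(0)=\ell(0)$ and $g(\cot\alpha)\le1/\sin\alpha=\ell(\cot\alpha)$. For $\alpha=0$, it follows from the Lipschitz bound. For $\alpha=\pi/2$, the body contains $\xi$, so $g\ge1$.

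Now $h_{K_\alpha}(te+\xi)$ equals $\sqrt{1+t^2}$ for $t\ge\cot\alpha$, and $\max\{\ell(t),-t\}$ otherwise. Consequently,
$$h(n)\le h_{K_\alpha}(n)\ \text{ if }n\cdot e\ge0,\qquad h(n)\ge h_{K_\alpha}(n)-(1-a)|n\cdot e|\ \text{ if }n\cdot e\le0 .$$
Multiplying by $d\,(n\cdot e)$ and integrating gives
$$e\cdot\operatorname{st}(K)+a\le e\cdot\operatorname{st}(K_\alpha)+\frac{1-a}2+a\le\lambda_d .$$
Equality holds for $p=-e$ and a maximizing $K_\alpha$.

To compute the constant, use the second formula in (1) and put $z=\sin(\alpha/2)$. The maximizer in direction $n$ has $e$-component $n\cdot e$ when $n\cdot e\ge\cos\alpha$. This component is $\cos\alpha$ when $-z<n\cdot e<\cos\alpha$, and $-1$ when $n\cdot e<-z$. For $d=3$, the variable $n\cdot e$ is uniform on $[-1,1]$, so
$$e\cdot\operatorname{st}(K_\alpha)=\tfrac12\Big[\tfrac12\sin^2\alpha+\cos\alpha\,(\cos\alpha+z)-(1-z)\Big]=z(1-z)(1-z^2).$$
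The derivative is $(1-z)(1-z-4z^2)$. The maximum is therefore at $z=(\sqrt{17}-1)/8$ and equals $(51\sqrt{17}-107)/512$. ∎

For $d=2$, the same calculation gives $\lambda_2=1+\frac1\pi\max_\alpha\big[\sin\alpha-\frac{\pi-\alpha}2(1-\cos\alpha)\big]\approx1.1153$, the constant of [8].

The next lemma puts every regular direct center in a normal form, even if it is discontinuous. Group averaging is a familiar device for Lipschitz selections of convex sets [11]. We use the Markov–Kakutani theorem: commuting continuous affine self-maps of a nonempty compact convex set in a Hausdorff locally convex space have a common fixed point.

**Lemma 2.** Let $c$ be a regular direct center with $\rho(c)<\infty$. There is a center $\tilde c$ with
$$\rho(\tilde c)\le\rho(c),\qquad L(\tilde c)\le\min\{L(c),L_d\},$$
which is invariant under relabeling, commutes with all similarities, and satisfies
$$\tilde c(S)=d\int\tilde c(P_nS)\,d\sigma .\tag{10}$$

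*Proof:* Fix one of the cases (a), (b), (c) that holds. Call a center *good* if neither of its factors exceeds that of $c$ and, in case (a), it stays in the convex hull. Goodness is preserved by relabeling, conjugation with similarities, averaging and pointwise limits.

*Step 1: the orbit.* Average $Q^Tc(QS)$ over all orthogonal $Q$. For fixed $n$, the vector $n'=Q^Tn$ is uniform, and the conditional mean of $Q^TA^{-1}n$ given $n'$ is $(n^TA^{-1}n)n'$. The average is thus the good center $c_E$, where
$$E(\psi)=\frac1d\int(n^TA^{-1}n)F(n,\psi)\,d\nu .$$
Since $\int n^TA^{-1}n\,d\nu=d$, the function $E$ is monotone in case (b). In that case, go to Step 4.

For $t\ne0$, write $E^t(\psi)=E(t\psi)/t$. Then $c_{E^t}(S)=c_E(tS)/t$ is good. So is $c_H$, where
$$H(\psi)=d\int n_1^2E^{n_1}(\psi)\,d\sigma=e_1\cdot c_E(\psi e_1).\tag{11}$$

*Step 2: case (c).* By (11), $H$ is Lipschitz. For fixed $\psi$, the function $f(\beta)=H(\psi+\beta\mathbf 1)-\beta$ is bounded, because $\rho(c_E)<\infty$. Averaging $c_H(S+z)-z$ over $|z|=T$ gives a good center with rule
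$$H_T(\psi)=\int f(Tn_1)\,d\sigma .$$
These rules are uniformly Lipschitz and vanish at $0$, so a subsequence converges locally uniformly as $T\to\infty$. Moreover,
$$H_T(\psi+\beta\mathbf 1)-\beta-H_T(\psi)=\int\big[f(Tn_1+\beta)-f(Tn_1)\big]d\sigma\to0,$$
because $n_1$ has a density and translation is continuous in $L^1$. The limit rule therefore commutes with shifts.

*Step 3: case (a).* By (11), $|H^t(\psi)|\le\|\psi\|_\infty$ for all $t\ne0$. Hence $J=d\int n_2^2H^{n_1}d\sigma$ is well defined, and $c_J$ is good.

Let $y\in\mathbb R^M$ and $\delta>0$. Apply the hull property of $c_H$ to the configuration $\psi e_1+\delta ye_2$. Since $\int n_2H(n_1\psi)\,d\sigma=0$, its $e_2$-component gives
$$\min_jy_j\le d\int n_2^2\,\frac{H^{n_1}(\psi+\eta y)-H^{n_1}(\psi)}{\eta}\,d\sigma,\qquad\eta=\frac{\delta n_2}{n_1}.$$
Integrate in $\psi$ against a smooth, compactly supported $\zeta\ge0$. The difference quotient becomes
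$$\int H^{n_1}(\psi)\,\frac{\zeta(\psi-\eta y)-\zeta(\psi)}{\eta}\,d\psi .$$
This is bounded uniformly in $n$ and $\eta$: use the smoothness of $\zeta$ for $|\eta|\le1$, and the linear growth of $H^{n_1}$ for $|\eta|>1$. Letting $\delta\to0$ yields $y\cdot\nabla J\ge\min_jy_j$ in the sense of distributions.

Taking $y$ to be a coordinate vector or $\pm\mathbf 1$ shows that $\partial_jJ\ge0$ and $\sum_j\partial_jJ=1$. Thus $J$ agrees almost everywhere with a monotone function. By Fubini's theorem, replacing $J$ by that function changes $c_J$ only on a null set of configurations. The new center is continuous, so it is still good.

*Step 4: scaling.* In every case we now have a Lipschitz rule that commutes with shifts and has a good center. By (4) or (c), its speed factor is at most $L_d$. Subtract its value at $0$, which leaves the center unchanged, and average over relabelings.

The symmetric rules with all these properties and the same Lipschitz bound form a compact convex set under locally uniform convergence. The commuting maps $F\mapsto F^t$ preserve this set. A common fixed point satisfies
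$$F(t\psi+\beta\mathbf 1)=tF(\psi)+\beta\qquad(t,\beta\in\mathbb R).$$
Then $\tilde c=c_F$ commutes with similarities, and $c_F(P_nS)=F(Sn)\,n$. This proves (10). ∎

The last lemma replaces a large group by a convex set $K$ and a point $G\in K$ at which most targets gather.

**Lemma 3.** For infinitely many $M$, let $c_M$ be a center invariant under relabeling, with $\rho(c_M)\le\rho<\infty$ and $L(c_M)\le L<\infty$. Then there is a map $c(K,G)$, defined for compact convex $K$ and $G\in K$, such that
$$\max_{p\in K}|c(K,G)-p|\le\rho R(K),\tag{12}$$
$$|c(K,G)-c(K',G')|\le L\max\{d_H(K,K'),|G-G'|\}.\tag{13}$$
It commutes with each similarity with which all $c_M$ commute. If all $c_M$ satisfy (10), then
$$c(K,G)=d\int c(P_nK,P_nG)\,d\sigma .\tag{14}$$

*Proof:* For each $q\ge2$, choose an available $M_q\ge3q^q$. Given a list $V=(p_1,\dots,p_q)$ and a point $G$, build a group $S_q(V,G)$ of $M_q$ targets in layers. For $1\le i\le q$, layer $i$ has $q^{q-i}$ targets at each of the sites
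$$G+\frac iq(p_l-G),\qquad l=1,\dots,q.$$
The remaining targets, at least $q^q$ of them, form layer $0$ at $G$.

Consider two such groups. Let $\delta=\max\{d_H(V,V'),|G-G'|\}$, and let $\Delta$ bound all $|p_l-G|$ and $|p_l'-G'|$. Every site in layer $i\ge1$ of either group is within $\delta+\Delta/q$ of a site in layer $i-1$ of the other.

For $i=q,q-1,\dots,1$, match every still unmatched target of layer $i$, in either group, to a distinct target at such a site. This is possible because layer $i-1$ is still untouched, and each of its sites holds at least $q^{q-i+1}$ targets, the size of the whole layer $i$. At the end, equally many targets remain at $G$ and at $G'$, and we match them. Hence
$$|c_{M_q}(S_q(V,G))-c_{M_q}(S_q(V',G'))|\le L(\delta+\Delta/q).\tag{15}$$

For each $K$, take lists $V_q\subset K$ with $d_H(V_q,K)\to0$. The points $c_{M_q}(S_q(V_q,G))$ are bounded. A diagonal subsequence makes them converge on a countable dense set of pairs $(K,G)$. By (15), they then converge for all pairs, and the limit $c(K,G)$ does not depend on the lists.

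Inequality (15) gives (13). The group lies in $K$ and contains $V_q$, which gives (12). Finally, the construction commutes with affine maps. This gives the statement on similarities and, by bounded convergence, (14). ∎

## IV. Optimality and convergence analysis

We first bound the two factors of $C_\theta$, then prove the lower bounds, and finally treat the closed loop. Put
$$\bar\rho(\theta)=2-\theta(2-\lambda_d),\qquad \bar L(\theta)=1+\theta(L_d-1).$$

**Theorem 1.** For every $M$ and $\theta\in[0,1]$, the direct center $C_\theta$ satisfies (a), (b) and (c), and
$$\rho(C_\theta)\le\bar\rho(\theta),\qquad L(C_\theta)\le\bar L(\theta).$$

*Proof:* The centroid has radius factor at most $2$ and speed factor $1$. By Lemma 1 and (4), the Steiner point has factors at most $\lambda_d$ and $L_d$. Both points lie in the convex hull, and $F_\theta$ is monotone. The claim follows from (5). ∎

**Theorem 2.** Let $L\in[1,\infty]$ and $\theta=\min\{1,(L-1)/(L_d-1)\}$. For each $M$, let $c_M$ be a regular direct center with $L(c_M)\le L$. Then
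$$\liminf_{M\to\infty}\rho(c_M)\ge\bar\rho(\theta).$$
Thus $C_\theta$ is asymptotically optimal. For $L\le L_d$, regularity is automatic, and the bound holds for all direct centers.

*Proof:* Suppose that $\rho(c_M)\le\rho<\infty$ for infinitely many $M$. Lemmas 2 and 3 give a map $c(K,G)$ that commutes with similarities and satisfies (12)–(14), with Lipschitz constant $\min\{L,L_d\}=\bar L(\theta)$.

*Step 1: reduction to one function.* By symmetry,
$$c([-e,e],\tau e)=\varphi(\tau)e$$
for an odd Lipschitz function $\varphi$ on $[-1,1]$. Put $\Phi(y,w)=w\varphi(y/w)$ and $\Phi(0,0)=0$. This function is Lipschitz on $\{|y|\le w\}$. For a pair $(K,G)$, define
$$\mu(n)=\frac{h_K(n)-h_K(-n)}2,\quad w(n)=\frac{h_K(n)+h_K(-n)}2,\quad y(n)=n\cdot G-\mu(n).$$
The segment $P_nK$ has midpoint $\mu n$ and half-length $w$. Therefore (14) reads
$$c(K,G)=\operatorname{st}(K)+d\int\Phi(y(n),w(n))\,n\,d\sigma .\tag{16}$$

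*Step 2: thin groups constrain $\varphi$.* Take $e=e_1$. Let $\chi$ be an odd polynomial with $|\chi|\le1$ on $[-1,1]$, and put
$$L_\chi=d\int\chi(n_1)n_1\,d\sigma .$$
By approximating the sign function, $L_\chi$ can be made arbitrarily close to $L_d$. Fix $\delta\in(0,1)$ so small that $1+\delta\chi(n_1)$ is the support function of a body $B'$.

Let $\varphi$ be differentiable at $\tau\in(-1,1)$. For small $\eta>0$, compare the pairs
$$\big([-e,e]+\eta B,\ \tau e\big),\qquad\big([-e,e]+\eta B',\ (\tau+\eta\delta)e\big).$$
Their distance in (13) is $\eta\delta$, and the $e$-components of their Steiner points differ by $\eta\delta L_\chi$. Both have $w=|n_1|+\eta$. Their functions $y$ are
$$\tau n_1\quad\text{and}\quad\tau n_1+\eta\delta\,(n_1-\chi(n_1)).$$
For $n_1\neq0$, the function $\Phi$ is differentiable at $(\tau n_1,|n_1|)$, with $\partial_y\Phi=\varphi'(\tau)$. Take the $e$-component of the difference in (16), divide by $\eta\delta$, and let $\eta\to0$. Bounded convergence gives
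$$L_\chi+\varphi'(\tau)(1-L_\chi)\le\bar L(\theta).$$
Letting $L_\chi\to L_d$ yields $\varphi'\ge1-\theta$ almost everywhere. Since $\varphi(0)=0$,
$$\Phi(y,w)\ge(1-\theta)y\qquad(0\le y\le w).\tag{17}$$

*Step 3: the worst group.* Let $K$ be a maximizing $K_\alpha$, and let $G=e$. For $n\cdot e>0$, put $n'=n-2(n\cdot e)e$. Rotational symmetry gives $h_K(n')=h_K(-n)$. Subadditivity and $h_K(e)=1$ then give
$$h_K(n)\le h_K(-n)+2\,n\cdot e .$$
Thus $y(n)\ge0$ whenever $n\cdot e>0$. Both $y(n)$ and $\Phi(y(n),w(n))$ are odd in $n$, so (17) implies
$$\Phi(y,w)\,(n\cdot e)\ge(1-\theta)\,y\,(n\cdot e)$$
on the whole sphere. Since $d\int y\,n\,d\sigma=e-\operatorname{st}(K)$, equation (16) gives
$$e\cdot c(K,e)\ge\theta(\lambda_d-1)+1-\theta .$$
Finally, $-e\in K$ and $R(K)=1$. By (12), $\rho\ge1+e\cdot c(K,e)\ge\bar\rho(\theta)$. ∎

The next theorem bounds what could be gained by locating every target and computing an arbitrary center.

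**Theorem 3.** Let $\theta\in[0,1]$, and let $c_M$ be any centers, direct or not, with $L(c_M)\le\bar L(\theta)$. Then
$$\liminf_{M\to\infty}\rho(c_M)\ge2-\theta\ge\bar\rho(\theta)/\lambda_d .$$

*Proof:* Suppose that $\rho(c_M)\le\rho<\infty$ for infinitely many $M$. For each such $M$, the centers obeying both bounds form a compact convex set. By the Markov–Kakutani theorem, one of them commutes with translations. Average it over relabelings and apply Lemma 3. The resulting $c(K,G)$ commutes with translations.

Take $\chi$ as above with $L_\chi>1$, and fix $a\in(0,1)$. Let $h$ range over the polynomials on the sphere of degree at most $\deg\chi$. Near $h=1$, these are support functions of bodies containing $aB$. By (13) and Rademacher's theorem, $c(h,G)$ is differentiable at almost every such $(h,G)$ with $|G|<a$.

At such a point, (13) gives, for every unit vector $e$,
$$e\cdot\big(D_hc[\chi_e]+D_Gc\,e\big)\le\bar L(\theta),\qquad\chi_e(n)=\chi(n\cdot e).$$
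We average this over $e$. By symmetry, $\int\chi(n\cdot e)\,e\,d\sigma(e)=(L_\chi/d)\,n$. Translation equivariance gives $D_hc[n_i]+D_Gc\,e_i=e_i$ for each coordinate vector $e_i$. With $\kappa=\frac1d\operatorname{div}_Gc$, the average is therefore
$$L_\chi(1-\kappa)+\kappa\le\bar L(\theta).$$
For almost every $h$, the divergence theorem on $aB$ now yields
$$\int n\cdot c(h,an)\,d\sigma\ge a\,\frac{L_\chi-\bar L(\theta)}{L_\chi-1}.$$
Let $h\to1$, then $a\to1$, and then $L_\chi\to L_d$. We obtain $\int n\cdot c(B,n)\,d\sigma\ge1-\theta$. By (12) with $p=-n$, the integrand is at most $\rho-1$, so $\rho\ge2-\theta$.

The second inequality follows from $\lambda_d(2-\theta)-\bar\rho(\theta)=2(\lambda_d-1)(1-\theta)\ge0$. ∎

**Theorem 4.** Under Assumptions 1 and 2, apply (6)–(9). For every target motion and every $k\ge1$, all targets lie within $r(k)-b$ of $m(k)$. In particular, they are at least $b$ from both agents at the sampling instants. For $k\ge N+W$, with $R(k)=R(S(k))$,
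$$\begin{aligned}|m(k)-C_\theta(S(k))|&\le2d\varepsilon R(k)+d(N+W)v,\\ |m(k+1)-m(k)|&\le(\bar L(\theta)+2d\varepsilon)\,v,\\ r(k+1)&\le(\bar\rho(\theta)+2d\varepsilon)R(k)+d(N+W+2)v+b .\end{aligned}$$

*Proof:* Containment follows from (9) and the triangle inequality.

Let $c^N(S)=\frac dN\sum F_\theta(Sn(i))\,n(i)$, summed over one period. By (6), it commutes with translations and reproduces the centroid part of (5) exactly. Place the origin at the center of the smallest enclosing ball. Then $n\mapsto F_\theta(Sn)(n\cdot e)$ is $2R(S)$-Lipschitz for every unit $e$. Applying (6) to this function and to $|n\cdot e|$ gives
$$|c^N(S)-C_\theta(S)|\le2d\varepsilon R(S),\qquad L(c^N)\le\bar L(\theta)+d\varepsilon .$$

Every output used in $m(k)$ is less than $N+W$ steps old, and $F_\theta$ is 1-Lipschitz. Hence $|m(k)-c^N(S(k))|\le d(N+W)v$, which proves the first bound.

Summing the ages within one period gives $|\hat C(i)-c^N(S(i))|\le dNv/2$. Therefore
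$$|m(k+1)-m(k)|=\frac{|\hat C(k)-\hat C(k-W)|}{W}\le L(c^N)\,v+\frac{dNv}{W}.$$
Since $W\ge N/\varepsilon$, this proves the second bound.

Finally,
$$\hat C(i)-\hat C(i-1)=\frac dN\big[F_\theta(\psi(i))-F_\theta(\psi(i-N))\big]n(i)$$
has norm at most $dv$, so $|m(k+1)-m(k)|\le dv$. The first bound and Theorem 1 give
$$D(k)\le(\bar\rho(\theta)+2d\varepsilon)R(k)+d(N+W)v.$$
Substitution in (9) completes the proof. ∎

**Remark 2.** The AS error $x_1+x_2-2C_\theta$ equals $2(m-C_\theta)$, so it is controlled by the first bound. The speed factor concerns only the midpoint $m$. Circling and changing the radius require additional speed. The radius bound improves on the factor 2 when $\varepsilon$ is small and the targets move little, relative to the size of the group, during $N+W$ samples.

## V. Numerical example

The table evaluates the limiting radius factors of Theorems 1–3.

| Speed bound $L$ | 1 | 1.1 | 1.25 | $\ge1.5$ |
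|---|---|---|---|---|
| Centroid of [1] | 2 | 2 | 2 | 2 |
| Best regular direct center, $d=2$ | 2 | 1.676 | 1.191 | 1.115 |
| Best regular direct center, $d=3$ | 2 | 1.840 | 1.601 | 1.202 |
| Lower bound for all centers, $d=3$ | 2 | 1.8 | 1.5 | 1 |

The gain already appears for small groups. If nine targets travel together and a tenth is at distance $2R$, the centroid needs radius $1.8R$. The center $C_{1/2}$ needs $1.4R$, and $C_1$ needs exactly $R$.

## VI. Conclusion

For large groups, the optimal radius factor of a regular direct center falls linearly from $2$ to $\lambda_d$ as the speed bound rises from $1$ to $L_d$, and is constant afterwards. The optimum needs only the mean, maximum and minimum of the outputs. The exact optimum for a fixed number of targets and the exact trade-off for non-direct centers are not determined here. Nor do we settle whether a direct center can beat $\lambda_d$ by violating all three regularity conditions at once.

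## References

[1] F. Liu, S. Yuan, W. Meng, R. Su and L. Xie, "Multiple non-cooperative targets encirclement by relative distance based positioning and neural anti-synchronization control," arXiv:2411.07590, 2024.

[2] M. Deghat, L. Xia, B. D. O. Anderson and Y. Hong, "Multi-target localization and circumnavigation by a single agent using bearing measurements," *Int. J. Robust Nonlinear Control*, vol. 25, 2015.

[3] "Achieving safe minimum circle circumnavigation around multiple targets: a dynamic compensation approach," arXiv:2110.05103, 2021.

[4] A. S. Matveev, A. A. Semakova and A. V. Savkin, "Range-only based circumnavigation of a group of moving targets by a non-holonomic mobile robot," *Automatica*, vol. 65, 2016.

[5] F. Liu, S. Yuan, K. Cao, W. Meng and L. Xie, "Distance-based multiple non-cooperative ground target encirclement for complex environments," arXiv:2409.15840, 2024.

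[6] F. Liu, S. Yuan, T.-M. Nguyen, W. Meng and L. Xie, "Aerial target encirclement and interception with noisy range observations," arXiv:2508.08046, 2025.

[7] S. Bereg, B. Bhattacharya, D. Kirkpatrick and M. Segal, "Competitive algorithms for maintaining a mobile center," *Mobile Networks and Applications*, vol. 11, 2006.

[8] S. Durocher and D. Kirkpatrick, "The Steiner centre of a set of points: stability, eccentricity, and applications to mobile facility location," *Int. J. Comput. Geom. Appl.*, vol. 16, 2006.

[9] S. Durocher, *Geometric Facility Location under Continuous Motion*, Ph.D. thesis, University of British Columbia, 2006.

[10] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[11] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Math. J.*, vol. 36, 1989.
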